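# Regret Minimization with High-Dimensional Performative Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a performative location family, deploying a model with $d$ parameters translates an $m$-dimensional data distribution by an unknown linear function of those parameters. For fixed $d$ and nonconvex losses, the known regret bounds are of order $\sqrt{mT}$ and $T^{(d+1)/(d+2)}$. We ask what the data dimension really costs. For Lipschitz losses and every fixed $d\ge4$, we show that the minimax regret is
$$\tilde\Theta\big(\sqrt T+\min\{m,T\}^{1-1/d}\big).$$
The data dimension is therefore an additive cost, and both known bounds can be improved polynomially. Our algorithm needs no knowledge or smoothness of the base distribution. It corrects a plug-in estimate using integer relations among the models. The lower bound holds even when the base distribution is known and the loss ignores the model. For $d\le3$ we determine the optimal regret uniformly in $m$, which is $\tilde\Theta(T^{(d+2)/(d+4)})$.

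## 1 Introduction

A decision rule with a handful of parameters can change a great many attributes of a population. A few prices, for instance, affect entire purchase histories. Performative prediction (Perdomo et al., 2020) describes such effects by a map from the deployed model $\theta\in\mathbb R^d$ to a data distribution $\mathcal D(\theta)$. The learner is evaluated by
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Big(\mathbb E\,\mathrm{PR}(\theta_t)-\min_\theta \mathrm{PR}(\theta)\Big).$$

The basic parametric example is the *location family* (Miller et al., 2021). Here a sample from $\mathcal D(\theta)$ is $z_0+\mu_*^\top\theta\in\mathbb R^m$, where $z_0$ comes from a base distribution $\mathcal D_0$ and the matrix $\mu_*$ is unknown.

Jagadeesan, Zrnic and Mendler-Dünner (2022) give two algorithms that apply to these families without convexity. One learns $\mu_*$ and has regret $\tilde O(\sqrt{mT})$ for fixed $d$. The other uses only the sensitivity of the map and has worst-case regret $\tilde O(T^{(d+1)/(d+2)})$, whatever the value of $m$. The first estimates $dm$ numbers in order to choose $d$, while the second makes no use of linearity. This leads us to ask: *how much does the dimension of the data cost a learner who only has to choose a low-dimensional model?*

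### 1.1 Our contribution

**Theorem 1 (Informal).** *Fix $d\ge4$. For location families with subgaussian base distributions and bounded Lipschitz losses, the minimax regret is*
$$\tilde\Theta\big(\sqrt T+\min\{m,T\}^{1-1/d}\big),$$
*whether or not the learner knows the base distribution.*

**An additive price for the data dimension.** Up to logarithms, regret $\sqrt T$ is attainable exactly when $m\le T^{d/(2d-2)}$. For $d=4$ and $m=T^{2/3}$, both earlier bounds equal $T^{5/6}$, while the minimax regret is $T^{1/2}$. The improvement is polynomial whenever $m$ is a positive power of $T$. The Lipschitz constant of the loss in $\theta$ enters only through its logarithm.

**Linear shifts can hide the best model.** With a known Gaussian base distribution, $m$ costs nothing (Section 2). Our lower bound shows that this fails for other base distributions. In high dimension, a linear shift can force the learner to try the models of a grid one at a time.

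**A transition at four parameters.** For $d\le3$, our algorithm has regret $\tilde O(\sqrt T)$ whenever $m\le T^{2/3}$, and $\tilde O(T^{(d+2)/(d+4)})$ for all $m$. The second bound is tight for very large $m$, so the formula in Theorem 1 fails when $d\le3$. We do not determine the rate for $d\le3$ and intermediate $m$.

### 1.2 Related work

**Performative prediction.** The closest work is Jagadeesan et al. (2022), whose two bounds are, to our knowledge, the best available for this problem. We adopt their feedback model and their use of phased elimination (Even-Dar et al., 2002). Miller et al. (2021) analyze a two-stage method for location families with strongly convex risk. Lin and Zrnic (2024) study plug-in optimization under misspecification, and Cyffers et al. (2024) develop gradient estimators for a given shift operator. Park et al. (2024) give parameter-free algorithms for Lipschitz distribution maps.

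**Functional estimation.** Plug-in estimators are known to be suboptimal in high dimension. An $s$-smooth functional of a Gaussian mean can be estimated from $N$ samples at rate $N^{-1/2}+(m/N)^{s/2}$ (Koltchinskii and Zhilova, 2021). There are related results for log-concave noise (Koltchinskii and Wahl, 2021) and general noise (Zhou et al., 2021). Our functional is only Lipschitz, and we must evaluate it at shifts that are never sampled. The principle of making the bias a product of errors is familiar from doubly robust estimation (Chernozhukov et al., 2018).

**Tools.** The algorithm combines dissociated sets (Tao and Vu, 2006), barycentric spanners (Awerbuch and Kleinberg, 2008), minimum-distance estimation (Yatracos, 1985), the regularization of Lasry and Lions (1986), and multilevel sampling (Giles, 2008). The main lower bound borrows the hidden-subgroup idea of Simon (1997) and the soft-covering argument of Wyner (1975).

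### 1.3 Preliminaries

The learner knows a compact subset $\Theta$ of the unit ball of $\mathbb R^d$, the loss, and the horizon $T\ge2$. In round $t$ it deploys $\theta_t\in\Theta$ and observes one fresh sample $z_0+\mu_*^\top\theta_t$. Norms are Euclidean or operator norms.

**Assumption 1.** The matrix $\mu_*\in\mathbb R^{d\times m}$ has $\|\mu_*\|\le1$. The base distribution satisfies $\mathbb E e^{\langle u,z_0\rangle}\le e^{\|u\|^2/2}$ for all $u$. The loss takes values in $[0,1]$, is $1$-Lipschitz in $z$, and is $L_\theta$-Lipschitz in $\theta$.

Other normalizations reduce to this one by rescaling $z$ and $\ell$. Let $\Lambda=d\log(dT(2+L_\theta))$. We write $X\lesssim Y$ if $X\le C\Lambda^CY$ for an absolute constant $C$.

We use the finite difference $\partial_uf(z)=f(z+u)-f(z)$. Every finite set of vectors contains a *barycentric spanner*, that is, a basis of its span in which all its members have coordinates in $[-1,1]$. To obtain one, maximize the absolute determinant and apply Cramer's rule.

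## 2 Two baseline approaches

Let $b_1,b_2,\dots$ be a barycentric spanner of a finite set of models. Deploying each $b_i$ for $N$ rounds determines every shift $\mu_*^\top\theta$ to accuracy about $\sqrt{m/N}$. Substituting these estimates into the risk gives confidence intervals of the same width, and hence regret of order $\sqrt{mT}$.

If $\mathcal D_0$ is a known Gaussian, the shifts need not be estimated at all. Write $\theta=\sum_i\xi_ib_i$, and let $\bar z_i$ be the average of $d$ samples from $\mathcal D(b_i)$. With an independent $z_0\sim\mathcal D_0$,
$$\sum_i\xi_i\bar z_i+\sqrt{1-\|\xi\|^2/d}\;z_0\ \sim\ \mathcal D(\theta).$$
So $d^2$ deployments produce a sample for every model, and phased elimination has regret $\lesssim\sqrt T$ for every $m$. This argument relies on linear combinations preserving the shape of the distribution. A general base distribution requires a different method.

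## 3 Making use of translation structure

### 3.1 Correcting a pilot estimate

Let $\hat\mu$ be a pilot estimate, with error $\Gamma=\mu_*-\hat\mu$. For a target model $\theta$ and a function $f$, define
$$g(x)=\mathbb E f(z_0+\hat\mu^\top\theta+\Gamma^\top x),\qquad x\in\mathbb R^d.\tag{1}$$
If $f=\ell(\cdot\,;\theta)$, then $g(\theta)=\mathrm{PR}(\theta)$. Deploying any model $\nu$ gives an unbiased estimate of $g(\nu)$, since
$$g(\nu)=\mathbb E_{z\sim\mathcal D(\nu)}f\big(z+\hat\mu^\top(\theta-\nu)\big).\tag{2}$$

We would like to interpolate $g(\theta)$ from a few such values. With $u_i=\Gamma^\top x_i$,
$$\partial_{x_1}\partial_{x_2}\partial_{x_3}g(x)=\mathbb E h(z_0+u_3)-\mathbb E h(z_0),$$
where $h$ is a translate of $\partial_{u_1}\partial_{u_2}f$. Two effects make this small. The function $h$ is small because $u_1$ and $u_2$ are short. In addition, we can choose the pilot so that such test functions barely detect the shift $u_3$. The two gains multiply.

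### 3.2 Interpolating with signed sums

Half of an undetectable shift may be easy to detect, for example when $\mathcal D_0$ lives on a lattice. We therefore cannot use a Taylor expansion. However, short sums and differences of undetectable shifts remain hard to detect, and these are enough. Let $K=\lceil C_0d\log(dT)\rceil$ for a large absolute constant $C_0$, and let $Q=(2K+1)^2$.

**Lemma 2.** *Every nonempty finite subset $\mathcal C$ of the unit ball contains points $c_0,\dots,c_r$, with $r\le K$, such that each $\theta\in\mathcal C$ is within $1/T$ of $c_0+\sum_i\epsilon_i(c_i-c_0)$ for some $\epsilon\in\{-1,0,1\}^r$.*

**Lemma 3 (Interpolation).** *Every such $\mathcal C$ has a set of nodes $\mathcal N(\mathcal C)\subseteq\mathcal C$ of size at most $Q$, and weights $\lambda_{\mathcal C}(\theta,\nu)\in[-1,1]$, with the following property. Suppose $g:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and*
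$$|\partial_{x_1}\partial_{x_2}\partial_{x_3}g(x)|\le\kappa\quad\text{for all }x_1,x_2,x_3\in\mathcal C-\mathcal C\text{ and }\|x\|\le2K+1.$$
*Then for all $\theta\in\mathcal C$,*
$$\Big|g(\theta)-\sum_{\nu\in\mathcal N(\mathcal C)}\lambda_{\mathcal C}(\theta,\nu)g(\nu)\Big|\le(Q+1)(K^3\kappa+L/T).$$

### 3.3 Splitting the loss across scales

Interpolating within smaller cells reduces the bias but leaves fewer samples per cell. We split the loss so that its smooth part uses large cells, and only parts of small amplitude use small cells. The following published result does this with no dependence on $m$.

**Lemma 4 (Lasry and Lions, 1986).** *For $1$-Lipschitz $f:\mathbb R^m\to[0,1]$ and $A>0$, let*
$$S_Af(z)=\sup_y\inf_x\Big\{f(x)+\frac{\|x-y\|^2}{4A}-\frac{\|y-z\|^2}{2A}\Big\}.$$
*Then $S_Af$ is $1$-Lipschitz, takes values in $[0,1]$, satisfies $f-A\le S_Af\le f$, and has a $(1/A)$-Lipschitz gradient.*

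## 4 Multiscale debiasing algorithm

### 4.1 Algorithm overview

The algorithm maintains a finite active set $\mathcal A$ and runs in phases $N=1,2,4,\dots$.

**Scales.** In phase $N$, let $\bar m=\min\{m,N\}$ and $\rho=C_1\sqrt{\Lambda\bar m/N}$, where $C_1\ge1$ is a large absolute constant. We use levels $j_0\le j\le J$, where $J=\lfloor\log_2\bar m\rfloor$ and
$$j_0=0\ \text{ if }d\ge4,\qquad j_0=\Big\lfloor\tfrac d{d+4}\log_2\max\{1,\bar m^3/N^2\}\Big\rfloor\ \text{ if }d\le3.$$
Note that $j_0\le J$. Set
$$a_j=8d\rho\,2^{-j/d},\qquad A_j=a_j2^{(J-j)/4},\qquad\omega_j=3a_j^2/A_j.$$

**Pieces of the loss.** Let $\ell_{\theta,j}=S_{A_j}\ell(\cdot\,;\theta)$ for $j_0\le j<J$. At the two ends, let $\ell_{\theta,J}=\ell(\cdot\,;\theta)$ and $\ell_{\theta,j_0-1}=0$. The pieces $f_{\theta,j}=\ell_{\theta,j}-\ell_{\theta,j-1}$ sum to $\ell(\cdot\,;\theta)$.

**Test functions.** Let $\mathcal H(R)$ consist of the functions
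$$z\mapsto\omega_j^{-1}\partial_u\partial_{u'}f_{\theta,j}(z+w),$$
where $\theta\in\mathcal A$, $j_0\le j\le J$, $\|u\|,\|u'\|\le\min\{a_j,4\}$ and $\|w\|\le R$. We take $R=12K+5$.

**Algorithm 1.** Initialize $\mathcal A$ to a minimal $1/(T(1+L_\theta))$-net of $\Theta$. Run the following phases until $T$ deployments have been made. The symbol $\hat{\mathbb E}$ denotes an empirical average.

1. **Pilot.** Take a barycentric spanner $(b_i)$ of $\mathcal A$, and the points $(c_i)$ that Lemma 2 gives for $\mathcal A$. Deploy each of them $N$ times. If $m<N$, choose $\hat\mu$ with $\|\hat\mu\|\le1$ such that, for all $i$ and all $h\in\mathcal H(R)$,
$$\|\hat{\mathbb E}_{b_i}z-\hat\mu^\top b_i\|\le\rho,\qquad\big|\hat{\mathbb E}_{c_i}h(z-\hat\mu^\top c_i)-\hat{\mathbb E}_{c_0}h(z-\hat\mu^\top c_0)\big|\le2\rho.\tag{3}$$
If $m\ge N$, or no such matrix exists, set $\hat\mu=0$.

2. **Explore.** For each level $j$, cut the range $[-1,1]$ of every spanner coordinate into $\lfloor2^{j/d}\rfloor$ equal intervals. This partitions $\mathcal A$ into at most $2^j$ cells. Deploy each node of each cell $N/2^j$ times.

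3. **Estimate.** Let $\mathcal C_j$ be the level-$j$ cell containing $\theta$, and set
$$\widehat{\mathrm{PR}}(\theta)=\sum_{j=j_0}^J\ \sum_{\nu\in\mathcal N(\mathcal C_j)}\lambda_{\mathcal C_j}(\theta,\nu)\;\hat{\mathbb E}_{\nu,j}\,f_{\theta,j}\big(z+\hat\mu^\top(\theta-\nu)\big).\tag{4}$$

4. **Eliminate.** Remove each $\theta$ with $\widehat{\mathrm{PR}}(\theta)>\min_{\mathcal A}\widehat{\mathrm{PR}}+2\gamma_N$. The threshold $\gamma_N$ is given below.

### 4.2 Regret bound

Define
$$\Psi(m,T)=\begin{cases}\sqrt T+\min\{m,T\}^{1-1/d},&d\ge4,\\[2pt] \sqrt T+\min\{m,T\}^{\frac{3d}{2d+8}}\,T^{\frac{4-d}{2d+8}},&d\le3.\end{cases}$$
The threshold is $\gamma_N=C_2\Lambda^{C_2}\Psi(m,N)/N$, for a large absolute constant $C_2$.

**Theorem 5 (Main regret bound).** *Under Assumption 1, Algorithm 1 satisfies $\mathrm{Reg}(T)\lesssim\Psi(m,T)$.*

The algorithm never uses $\mathcal D_0$, and the hidden factor is polynomial in $d$. In particular, $\mathrm{Reg}(T)\lesssim\sqrt T+m$ for every $d$.

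The proof shows that the interpolation bias at level $j$ is $\lesssim(\bar m/N)\,2^{-j/d-(J-j)/4}$. The finest level dominates when $d>4$, and the coarsest dominates when $d<4$. This is the source of the two cases.

## 5 Lower bounds

Both lower bounds hold for a learner who knows $\mathcal D_0$. Their instances satisfy Assumption 1 with $L_\theta=0$ and a finite set $\Theta$. Below, $c$ and $C$ are positive absolute constants.

**Theorem 6.** *For all $d,m,T\ge2$, there are $\Theta$, $\ell$ and $\mathcal D_0$ such that every algorithm has, for some $\mu_*$,*
$$\mathrm{Reg}(T)\ge c\Big(\sqrt T+\frac1d\min\Big\{T,\frac m{\log m}\Big\}^{1-1/d}\Big).$$

Theorems 5 and 6 together prove Theorem 1. In the construction, each data point carries a parity check, and the loss is the clipped distance to the set of valid points. One model preserves every check. Every other model produces check values that look uniformly random for about $m/\log m$ rounds.

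**Theorem 7.** *For $d\le3$, $T\ge2$ and $m\ge e^{CT\log T}$, there are $\Theta$, $\ell$ and $\mathcal D_0$ such that every algorithm has $\mathrm{Reg}(T)\ge c\,T^{(d+2)/(d+4)}$ for some $\mu_*$.*

This matches Theorem 5, since $\Psi(m,T)\asymp T^{(d+2)/(d+4)}$ when $d\le3$ and $m\ge T$.

**Remark (Regularity in the model).** The $\sqrt{mT}$ bound of Jagadeesan et al. (2022) allows the loss to depend arbitrarily on $\theta$. In that generality it cannot be improved for $m\le T$. To see this, label $2^m$ points of the segment $[0.99,1]e_1$ by $\sigma\in\{\pm1\}^m$. Take $\mathcal D_0=N(0,I)$ and $\ell(z;\theta_\sigma)=\Phi(-\langle\sigma,z\rangle/\sqrt m)$, where $\Phi$ is the normal distribution function. Let the first row of $\mu_*$ have random entries $\pm1/(2\sqrt T)$, and let the other rows vanish. By Pinsker's inequality, the learner gets each sign wrong with probability at least $1/4$ in every round, which costs $\Omega(\sqrt{m/T})$ per round. This example has $L_\theta$ exponential in $m$.

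## 6 Future directions

**Convex parameter sets.** Our lower bounds use grids. Deploying a model between grid points would reveal the hidden shift, so a convex $\Theta$ may allow smaller regret than Theorem 5 guarantees.

**Few parameters.** For $d\le3$, we do not know the minimax regret when $m$ lies between $T^{2/3}$ and $e^{CT\log T}$.

**Efficiency.** Our guarantees are statistical. We have not optimized the power of $d$, and we do not know how to solve (3) efficiently.

## A Proofs from Section 3

### A.1 Proof of Lemma 2

Fix $c_0\in\mathcal C$. Take a longest list $c_1,\dots,c_r\in\mathcal C$ for which the $2^r$ subset sums of the vectors $c_i-c_0$ are pairwise more than $1/T$ apart. These sums lie in a ball of radius $2r$. Comparing volumes gives $2^r\le(1+4rT)^d$, so $r\le K$.

Now append any $\theta\in\mathcal C$ to the list. Two distinct subsets then have sums within $1/T$ of each other. Exactly one of them contains $\theta-c_0$, since otherwise the original sums would not be separated. Subtracting the two sums gives the required representation. ∎

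### A.2 Proof of Lemma 3

Apply Lemma 2 to $\mathcal C$, and list the vectors $\pm(c_i-c_0)$ as $s_1,\dots,s_{2r}$. For $I\subseteq[2r]$, write $s_I=\sum_{i\in I}s_i$. Each $\theta\in\mathcal C$ is within $1/T$ of $c_0+s_{I(\theta)}$, for some set $I(\theta)$ of size at most $K$. Every function $G$ satisfies the telescoping identity
$$G(c_0+s_I)=G(c_0)+\sum_{i\in I}\partial_{s_i}G(c_0+s_{I\cap[i-1]}).$$
Applying it to $g$, then to its first differences, and then to its second differences gives
$$g(c_0+s_I)=\sum_{P\subseteq I,\ |P|\le2}\Big(\prod_{i\in P}\partial_{s_i}\Big)g(c_0)+\sum_{\substack{i,j,k\in I\\k<j<i}}\partial_{s_k}\partial_{s_j}\partial_{s_i}g(c_0+s_{I\cap[k-1]}).$$
When $|I|\le K$, all base points have norm at most $2K+1$. The last sum is then at most $K^3\kappa$ in absolute value.

Let $\phi(\theta)=(\mathbf 1\{P\subseteq I(\theta)\})_{|P|\le2}$, which has at most $Q$ coordinates and does not depend on $g$. We have found a vector $v$ with $|g(\theta)-\langle v,\phi(\theta)\rangle|\le K^3\kappa+L/T$ on $\mathcal C$. Choose nodes whose images form a barycentric spanner of $\phi(\mathcal C)$, and let $\lambda_{\mathcal C}(\theta,\cdot)$ be the coordinates of $\phi(\theta)$. In the interpolation error the linear terms cancel, leaving at most $Q+1$ approximation errors with coefficients in $[-1,1]$. ∎

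## B Regret analysis of Algorithm 1

Fix a phase $N\le T$ and condition on the earlier phases. Note that $\log|\mathcal A|\le C\Lambda$.

Each piece $f_{\theta,j}$ is $2$-Lipschitz. Since $A_j\le A_{j-1}\le3A_j$, Lemma 4 gives $\|f_{\theta,j}\|_\infty\le B_j$, where $B_{j_0}=1$ and $B_j=3A_j$ for $j>j_0$.

Suppose $\|u\|,\|u'\|\le a_j$. A second difference $\partial_u\partial_{u'}$ of $S_A\ell$ is at most $a_j^2/A$ in absolute value, and a second difference of $\ell$ is at most $2a_j$. The unsmoothed loss appears only at level $J$, where $A_J=a_J$. Hence $\|\partial_u\partial_{u'}f_{\theta,j}\|_\infty\le\omega_j$ at every level, so all test functions take values in $[-1,1]$.

### B.1 Clean event

Call the phase *clean* if the following hold.

- **(E1)** If $m<N$, then $\|\hat{\mathbb E}_{b_i}z-\mu_*^\top b_i\|\le\rho$ for all $i$.
- **(E2)** If $m<N$, then $|\hat{\mathbb E}_{c_i}h-\mathbb E_{\mathcal D(c_i)}h|\le\rho$ for all $i$ and all $h\in\mathcal H(R+1)$.
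- **(E3)** Each level-$j$ empirical average in (4) is within $CB_j\sqrt{\Lambda2^j/N}$ of its expectation given $\hat\mu$.

**Lemma 8.** *The phase is clean with probability at least $1-T^{-2}$.*

*Proof.* For (E1), apply the subgaussian tail bound on a $1/2$-net of the unit sphere with at most $5^m$ points.

For (E2), note that $\omega_j\ge\rho2^{-J}\ge1/N$. Moving each of $u,u',w$ by at most $\eta$ therefore changes a test function by at most $24N\eta$ in supremum norm. So $\mathcal H(R+1)$ has a $1/N$-net whose size has logarithm at most
$$\log\big(|\mathcal A|(J+1)\big)+3m\log(CRN^2)\le Cm\Lambda,$$
with constants independent of $C_1$. Hoeffding's inequality and a union bound give (E2) once $C_1$ is large enough.

For (E3), condition on the pilot. There are at most $|\mathcal A|(J+1)Q$ averages, and each level-$j$ average uses $N/2^j$ fresh samples. Apply Hoeffding's inequality and a union bound again. ∎

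### B.2 Accuracy of the pilot

**Lemma 9.** *In a clean phase, for all $i$ and all $h\in\mathcal H(R)$,*
$$\|\Gamma^\top b_i\|\le2\rho,\qquad\big|\mathbb E h(z_0+\Gamma^\top c_i)-\mathbb E h(z_0+\Gamma^\top c_0)\big|\le4\rho.\tag{5}$$
*Moreover, $\|\Gamma^\top x\|\le\min\{a_j,4\}$ whenever $x$ is a difference of two models in the same level-$j$ cell.*

*Proof.* If $m\ge N$, then $\rho\ge1$ and (5) is immediate.

Suppose $m<N$. For any $\|\mu\|\le1$, the function $h(\cdot-\mu^\top c_i)$ belongs to $\mathcal H(R+1)$. When $\mu=\mu_*$, its expectation under $\mathcal D(c_i)$ is $\mathbb Eh(z_0)$ for every $i$. By (E1) and (E2), $\mu_*$ therefore satisfies (3). So the constraints are feasible and $\hat\mu$ satisfies them. Applying (E1) and (E2) once more gives (5).

Within a cell, spanner coordinates differ by at most $4\cdot2^{-j/d}$. Thus $\|\Gamma^\top x\|\le d\cdot4\cdot2^{-j/d}\cdot2\rho=a_j$. The bound of $4$ follows from $\|\Gamma\|\le2$. ∎

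### B.3 Accuracy of the risk estimates

**Lemma 10.** *In a clean phase, $|\widehat{\mathrm{PR}}(\theta)-\mathrm{PR}(\theta)|\le\gamma_N$ for all $\theta\in\mathcal A$.*

*Proof.* Fix $\theta$, and let $g_j$ be the function (1) with $f=f_{\theta,j}$. Each $g_j$ is $4$-Lipschitz, and $\sum_jg_j(\theta)=\mathrm{PR}(\theta)$.

**Third differences.** Let $x_1,x_2,x_3\in\mathcal C_j-\mathcal C_j$, and put $G=\partial_{x_1}\partial_{x_2}g_j$. For $\|y\|\le6K+1$, the vector $w=\hat\mu^\top\theta+\Gamma^\top(y-c_0)$ has norm at most $R$. By Lemma 9, the function
$$h=\omega_j^{-1}\partial_{\Gamma^\top x_1}\partial_{\Gamma^\top x_2}f_{\theta,j}(\cdot+w)$$
lies in $\mathcal H(R)$. For the pilot points $c_i$, (5) then gives
$$|G(y+c_i-c_0)-G(y)|=\omega_j\big|\mathbb Eh(z_0+\Gamma^\top c_i)-\mathbb Eh(z_0+\Gamma^\top c_0)\big|\le4\rho\omega_j.$$

Since $x_3\in\mathcal A-\mathcal A$, it is within $2/T$ of a sum of at most $2K$ steps $\pm(c_i-c_0)$. A walk along these steps that starts at $\|x\|\le2K+1$ stays within radius $6K+1$. As $G$ is $16$-Lipschitz,
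$$|\partial_{x_3}G(x)|\le8K\rho\omega_j+32/T.$$

**Bias and noise.** Let $e_j=(\bar m/N)\,2^{-j/d-(J-j)/4}$. By Lemma 3, the interpolation error for $g_j(\theta)$ is $\lesssim\rho\omega_j+1/T\lesssim e_j+1/T$. By (2) and (E3), the sampling error at a level $j>j_0$ is
$$\lesssim A_j\sqrt{2^j/N}=8d\rho\sqrt{2^J/N}\;2^{-j/d-(J-j)/4}\lesssim e_j.$$
At level $j_0$, the sampling error is $\lesssim\sqrt{2^{j_0}/N}$. There are $O(\log T)$ levels, so
$$|\widehat{\mathrm{PR}}(\theta)-\mathrm{PR}(\theta)|\lesssim\sqrt{2^{j_0}/N}+\max_je_j.\tag{6}$$

**Case $d\ge4$.** Here $j_0=0$, and the maximum is $e_J\le2\bar m^{1-1/d}/N$.

**Case $d\le3$.** Put $X=\bar m^3/N^2$. The maximum is
$$e_{j_0}\asymp N^{-1/2}X^{1/4}2^{-j_0(4-d)/(4d)}.$$
If $X\le1$, both terms in (6) are $O(N^{-1/2})$. Otherwise $2^{j_0}\asymp X^{d/(d+4)}$, and both are $O(N^{-1/2}X^{d/(2d+8)})$.

In each case, (6) is $\lesssim\Psi(m,N)/N$. ∎

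### B.4 Proof of Theorem 5

Phase $N$ lasts at least $N$ rounds, and at most $(d+K+1+(J+1)Q)N\lesssim N$ rounds. There are thus $O(\log T)$ phases, and every completed phase has $N\le T$. By Lemma 8, the event that some completed phase is not clean contributes $O(1)$ to the regret.

Suppose all completed phases are clean. The risk is $(1+L_\theta)$-Lipschitz, so the best point of the initial net is $1/T$-optimal. By Lemma 10, this point is never removed, and every model that survives phase $N$ is $(4\gamma_N+1/T)$-optimal.

Phase $2N$ therefore costs $\lesssim N\gamma_N+1\lesssim\Psi(m,N)\le\Psi(m,T)$. The first phase costs $\lesssim1$. Summing over phases completes the proof. ∎

## C Proof of Theorem 6

It suffices to prove each of the two terms on its own instance.

For $\sqrt T$, take $\Theta=\{\pm e_1\}$, $\mathcal D_0=N(0,I)$, $\ell(z)=\Phi(z_1)$ and $\mu_*=\pm e_1e_1^\top/(2\sqrt T)$. The two environments have opposite optima, with gap $\Omega(T^{-1/2})$. Their transcripts have relative entropy $1/2$. By Pinsker's inequality, each deployment is suboptimal with average probability at least $1/4$.

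For the second term, let $k=\lfloor m/3\rfloor$. We may assume that $k$ exceeds a large absolute constant and that $d\le k$, since otherwise this term is $O(1)$.

### C.1 The models and a hash function

Set
$$t_0=\min\Big\{T,\Big\lfloor\frac k{40\log_2k}\Big\rfloor\Big\},\qquad q=\lceil(30t_0)^{1/d}\rceil.$$
Choose a prime $p\in(q^2,2q^2]$, and let $s=\lfloor k/(10\log_2p)\rfloor$. Since $q^2\le120t_0$,
$$5\le p\le k,\qquad s\ge4t_0,\qquad2^{k/20}\le p^s\le2^{k/10}.$$

Let $V$ be the set of vectors in $\{1,\dots,q\}^d$ whose entries have greatest common divisor $1$. Then $|V|\ge q^d(1-\sum_{l\ge2}l^{-2})\ge10t_0$. Distinct members of $V$ are not parallel, and their $2\times2$ minors are smaller than $p$ in absolute value. Any two of them are therefore linearly independent modulo $p$. The parameter set is $\Theta=\{n/(q\sqrt d):n\in V\}$.

Let $\mathcal B=\{0,1\}^k\setminus\{0\}$ and $P_b=N(b/\sqrt{dk},I/4)^{\otimes t_0}$. Let $\bar P$ be the average of $P_b$ over $b\in\mathcal B$.

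**Lemma 11.** *There are $H_1,H_2\in\mathbb F_p^{s\times k}$ with the following properties.*

*(a) If $w\in\mathbb Z^k$ is nonzero modulo $p$ and $H_1w=0$, then $\|w\|^2>k/1000$.*

*(b) For each $\beta\in\mathbb F_p^{2s}$, the fiber $\{b\in\mathcal B:(H_1b,H_2b)=\beta\}$ is nonempty. The average of $P_b$ over this fiber is within $2^{-k/10}$ of $\bar P$ in total variation.*

*Proof.* Draw $H=(H_1,H_2)$ uniformly. The number of integer vectors with $\|w\|^2\le k/1000$ is at most
$$e^{6k/1000}\Big(\sum_{i\in\mathbb Z}e^{-6i^2}\Big)^k\le2^{k/50}.$$
So (a) fails with probability at most $2^{k/50}p^{-s}<1/4$.

For (b), identify distributions with their densities, and put
$$\tilde P_\beta=\frac{p^{2s}}{|\mathcal B|}\sum_{b\in\mathcal B}\mathbf 1\{Hb=\beta\}P_b.$$
Any two distinct members of $\mathcal B$ are linearly independent modulo $p$. The values $Hb$ are thus uniform and pairwise independent. Pointwise, this gives
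$$\mathbb E\tilde P_\beta=\bar P,\qquad\operatorname{Var}\tilde P_\beta\le\frac{p^{2s}}{|\mathcal B|^2}\sum_bP_b^2.$$
Also, $\int P_b^2/P_0\le e^{4t_0/d}\le2^{k/10}$. By Cauchy–Schwarz,
$$\sum_\beta\mathbb E\|\tilde P_\beta-\bar P\|_1\le p^{2s}\Big(\frac{p^{2s}\,2^{k/10}}{|\mathcal B|}\Big)^{1/2}\le\sqrt2\cdot2^{-3k/20}.$$
By Markov's inequality, all these distances are at most $2^{-k/10}$ with probability at least $3/4$. In that case each $\tilde P_\beta$ is nonzero, and normalizing it at most doubles its $L^1$ distance from $\bar P$. ∎

### C.2 The instance

**Base distribution.** Let $\iota=1/(qd\sqrt k)$. Write $x\in\mathbb R^k$ as $x=\iota[x]+\{x\}$, with $[x]\in\mathbb Z^k$ and $\{x\}\in[0,\iota)^k$.

By a volume argument, the ball of radius $1/4$ in $\mathbb R^k$ contains $2^k\ge p^{2s+1}$ points that are pairwise at least $1/8$ apart. Let $\mathrm{enc}$ be an injection from $\mathbb F_p^{2s+1}$ into these points. Define
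$$\zeta(x,a)=\Big(x,\ \{x\},\ \mathrm{enc}\big(a,\ H_1[x],\ \langle a,H_2[x]\rangle\big)\Big)\in\mathbb R^{3k}.$$
Let $z_0=\zeta(x,a)$, where $x\sim N(0,I/4)$ and $a$ is independent and uniform on $\mathbb F_p^s$.

The last two blocks have joint norm at most $1/2$. After centering, $z_0$ is therefore a sum of two $\frac12$-subgaussian vectors, which is $1$-subgaussian by Cauchy–Schwarz. Centering and padding to dimension $m$ are known changes of coordinates, so we leave them implicit.

**Loss.** Let $Z$ be the range of $\zeta$. Set $\delta=1/(45qd)$ and $\ell(z)=\min\{\delta,\operatorname{dist}(z,Z)\}$. This loss is $1$-Lipschitz.

**Shift.** Draw $n^*$ uniformly from $V$. Draw $B\in\mathbb F_p^{s\times d}$ with independent rows uniform on $(n^*)^\perp$. For each $i\le d$, independently draw $b_i$ uniformly among the $b\in\mathcal B$ for which $H_1b=0$ and $H_2b$ is the $i$th column of $B$.

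Let $\mu\in\mathbb R^{d\times k}$ have rows $b_i/\sqrt{dk}$, and set $\mu_*=(\mu,0,0)$. Then $\|\mu_*\|\le1$. The model indexed by $n$ adds $\iota w$ to the first block, where $w=\sum_in_ib_i$. This vector satisfies $H_1w=0$ and $H_2w=Bn$.

**Lemma 12.** *Let $z=\zeta(x,a)+(\iota w,0,0)$ and $y=\langle a,Bn\rangle$. Then $\ell(z)=\delta\,\mathbf 1\{y\ne0\}$.*

*Proof.* If $y=0$, then $z=\zeta(x+\iota w,a)\in Z$.

Suppose $y\ne0$, and take any $z'=\zeta(x',a')$. If the third blocks of $z$ and $z'$ differ, then $\|z-z'\|\ge1/8\ge\delta$. If they agree, then $w'=[x]+w-[x']$ satisfies $H_1w'=0$ and $\langle a,H_2w'\rangle=y\ne0$. So Lemma 11(a) applies to $w'$. The vector $\iota w'$ is the first block of $z-z'$ minus its second block. Hence
$$\|z-z'\|\ge\iota\|w'\|/\sqrt2\ge\iota\sqrt{k/2000}\ge\delta.\qquad∎$$

In particular, the model indexed by $n^*$ has risk zero.

### C.3 The best model stays hidden

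Let $x_t'$ be the first block of the observation in round $t\le t_0$, and let $a_t$ and $y_t$ be as in Lemma 12. The whole observation equals
$$\Big(x_t',\ \{x_t'\},\ \mathrm{enc}\big(a_t,\ H_1[x_t'],\ \langle a_t,H_2[x_t']\rangle-y_t\big)\Big),$$
which is a fixed function of $(x_t',a_t,y_t)$. We may generate its first block as
$$x_t'=Y_t^\top\theta_t+\tfrac12\sqrt{1-\|\theta_t\|^2}\,\xi_t,\qquad Y_t=\mu+\tfrac12\Xi_t,$$
where $\Xi_t$ and $\xi_t$ have independent standard normal entries. The run is then a function of $B$, of $Y=(Y_t)_{t\le t_0}$, and of independent randomness.

Given $(n^*,B)$, the $d$ rows of $Y$ are independent, and each has one of the fiber averages in Lemma 11(b) as its law. Replace $Y$ by a draw from $\bar P^{\otimes d}$ that is independent of $(n^*,B)$. This changes the probability of any event by at most $d2^{-k/10}$.

The vectors $a_1,\dots,a_{t_0}$ are linearly independent except with probability at most $p^{t_0-s}\le1/125$. Condition on linearly independent values. Given $n^*$, the vectors $B^\top a_t$ are then independent and uniform on $(n^*)^\perp$. If $n_t\ne n^*$, the functional $\langle\cdot,n_t\rangle$ is nonzero on this subspace. So in the modified run, $y_t$ is uniform given $n^*$ and the past.

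Until it first deploys $n^*$, the modified run can thus be coupled with a run in which the $y_t$ are independent and uniform. The latter run is independent of $n^*$. It deploys $n^*$ with probability at most $t_0/|V|\le1/10$. In the original run, it follows that
$$\mathbb P(y_t\ne0)\ge1-\tfrac15-\tfrac1{10}-\tfrac1{125}-d2^{-k/10}\ge\tfrac12\qquad\text{for all }t\le t_0.$$

By Lemma 12, the regret averaged over $\mu_*$ is at least $\delta t_0/2$. Since $q\le11t_0^{1/d}$, this is at least $c\,t_0^{1-1/d}/d$. ∎

## D Proof of Theorem 7

Let $q=\lceil4T^{1/(d+4)}\rceil$, $h=1/(q\sqrt d)$ and $\Theta=h\{1,\dots,q\}^d$. Put $n=q^d$, $\varepsilon=1/(100T)$ and $M=10^4n(n/\varepsilon)^T$. The data consist of $M$ blocks in $\mathbb R^d$ and one block in $\mathbb R^2$. Their total dimension is $Md+2\le e^{CT\log T}$.

**Base distribution.** Assign each block $i\le M$ a type $\vartheta_i\in\Theta$, using all types equally often. Draw the blocks $x_i$ independently from $\pi=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}(\Theta)$, and let $S(x)=|\{i:x_i=\vartheta_i\}|$.

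Let $W$ be an independent angle with density proportional to $1+\frac12\cos w$. The last block $y$ is the point at angle $\varphi=W-h^2S(x)$ on the circle of radius $1/2$. By Hoeffding's lemma, $x$ and $y$ are each $\frac12$-subgaussian after centering. So $z_0=(x,y)$ is $1$-subgaussian after centering.

**Loss.** On the product of $(h\mathbb Z^d)^M$ with the circle, set
$$\ell(x,y)=\tfrac12-\tfrac18\sin\big(\varphi+h^2S(x)\big).$$
If $x$ and $x'$ differ in $r$ blocks, the sine changes by at most $\min\{2,h^2r\}\le h\sqrt{2r}\le\sqrt2\|x-x'\|$. The sine is also $2$-Lipschitz in $y$. Hence $\ell$ is $1$-Lipschitz, and it extends to a $1$-Lipschitz function on the whole space with values in $[0,1]$.

**Shift.** Draw a block $I$ uniformly. Let $\mu_*^\top\theta$ add $\theta$ to block $I$, and put $\theta^*=\vartheta_I$. An observation is equivalent to the shifted blocks $x'$ together with the angle
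$$\psi=\varphi+h^2S(x')=W+h^2U,\qquad U=\mathbf 1\{x_I+\theta=\theta^*\}-\mathbf 1\{x_I=\theta^*\}.$$
Since $\mathbb E\sin(W+t)=\frac14\sin t$, we have $\mathrm{PR}(\theta)=\frac12-\frac1{32}\sin(h^2)\,\mathbb EU$. With probability $1-\varepsilon$, we have $x_I=0$ and so $U=\mathbf 1\{\theta=\theta^*\}$. Every model other than $\theta^*$ is therefore suboptimal by at least $h^2/50$.

**Hiding the block.** We modify the experiment twice. First, force $x_I=0$ in every round. This changes the law of the run by at most $T\varepsilon=0.01$ in total variation. Now $x'_{t,I}=\theta_t$ and $\psi_t=W_t+h^2\mathbf 1\{\theta_t=\theta^*\}$.

Second, keep this rule for $\psi_t$, but draw every block of $x_t'$ from $\pi$. Given $\theta^*$, the likelihood ratio of the first modified experiment to the second is the average, over the $M/n$ blocks of type $\theta^*$, of
$$L_i=\prod_{t\le T}\frac n\varepsilon\,\mathbf 1\{x'_{t,i}=\theta_t\}.$$
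In the second experiment, these indicators are independent Bernoulli$(\varepsilon/n)$ variables, however the $\theta_t$ are chosen. The $L_i$ are thus independent, with mean $1$ and second moment $(n/\varepsilon)^T$. So the $\chi^2$-divergence is at most $10^{-4}$, and the total variation distance is at most $0.01$.

**Counting deployments.** The second experiment is an $n$-armed bandit, to which we apply the argument of Auer et al. (2002). The relative entropy between $W$ and $W+h^2$ is at most their $\chi^2$-divergence, which is at most $h^4/2$.

Let $T_\theta$ count the deployments of $\theta$, and let $\mathbb E_0$ refer to the bandit with no shifted arm. Pinsker's inequality gives
$$\mathbb E_{\theta^*}T_{\theta^*}\le\mathbb E_0T_{\theta^*}+T\sqrt{h^4\,\mathbb E_0T_{\theta^*}/4}.$$
We have $n\ge4$ and $h^4T/n\le4^{-5}$. By Jensen's inequality, the right side averages to at most $T(1/4+1/64)$ over $\theta^*$.

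The two modifications add at most $0.02T$. In the original experiment, the learner therefore deploys $\theta^*$ at most $T/2$ times in expectation. Its average regret is at least $Th^2/100\ge c\,T^{(d+2)/(d+4)}$. ∎
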